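# The Second Backup: A Tight Token–Depth–Width Law for Arbitrarily Accurate Policy Mirror Descent in One Causal Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal softmax decoder can run policy mirror descent (PMD) with a one-step critic if an outer loop rebuilds its prompt after every round. We determine the cost of removing that loop. The decoder works in real arithmetic. It reads a policy/value table, the positive-probability transitions of an MDP in state order, and $N$ work tokens. As in the construction of Sui, Tang and Chen, its weights may depend on the error tolerance, while its dimensions may not. With $S$ states and $A$ actions, one round needs only constant depth, constant width and $N=SA$. For any fixed number $K\ge2$ of rounds in one pass, and depth $L$ and width $D$ above a constant, the least possible $N+SA$ is
$$\Theta\!\left(SA+\frac{S^2A}{LD^2}\right).$$
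With $O(SA)$ work tokens, the second round therefore costs width $\Theta(\sqrt S)$ at constant depth, or depth $\Theta(S)$ at constant width.

For two actions, a lower bound of the same order holds for every architecture that returns policies of arbitrarily small loss, whichever algorithm it uses. We also give explicit error floors for normalization-free decoders of polynomial size with weights at most $2^{\mathrm{poly}}$. At constant depth, such a decoder has at least inverse-polynomial worst-case critic error if it falls a sufficiently large logarithmic factor short of the bound. No lower bound at constant accuracy is claimed.

## 1 Introduction

Transformer layers are often read as steps of an algorithm, which suggests that a circuit for one step can be stacked to obtain many. In control, the causal mask obstructs this. The first Bellman backup can use values that precede the transitions in the prompt. Its result exists only after the transitions have been read, so the second backup meets the same two ingredients in the opposite order.

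Sui, Tang and Chen [1] implement a sampled round of Q-TD-PMD [2]. In policy logits $z$, the exact recursion is
$$z_{t+1}=z_t+\eta Q_t,\qquad \pi_{t+1}=\operatorname{softmax}(z_{t+1}),\qquad Q_{t+1}=\mathcal F^{\pi_{t+1}}Q_t. \tag{1}$$
Their decoder has two blocks and width $6S+6A+14$, and its routing residuals can be made arbitrarily small by changing the weights alone. Between rounds, an external loop rewrites the table and supplies new transitions. We ask *how large a causal decoder must be to run several rounds on a single reading of the transitions.*

| Task in one pass, with $O(SA)$ work tokens | Width at constant depth | Depth at constant width |
|---|---|---|
| One round | $O(1)$ | $O(1)$ |
| Any fixed number $K\ge2$ of rounds | $\Theta(\sqrt S)$ | $\Theta(S)$ |
| One round, transitions placed before the table | $\Theta(\sqrt S)$ | $\Theta(S)$ |
| Any method for solving one-decision MDPs ($A=2$) | $\Theta(\sqrt S)$ | $\Theta(S)$ |

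*Table 1. Dimensions needed for arbitrarily small error in the model of Section 3.*

There are four results. **First**, one round has a constant-size realization, and further rounds can be computed by letting each work token apply a square block of the transition matrix. **Second**, this construction is optimal up to constant factors at every depth and width above a constant, with no bound on weights or precision. **Third**, the lower bound applies to the loss of the returned policy, so abandoning PMD does not evade it. **Finally**, bounded weights turn these statements into explicit floors, including one for sampled packets.

## 2 Related Work

Xie et al. [3] stack one softmax temporal-difference update per layer, under a mask that lets all context tokens see one another. Zhao et al. [4] prove logarithmic depth lower bounds for polynomial executors in in-context reinforcement learning. Arora et al. [5] show that prompt order and repetition matter for recurrent models.

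The closest Transformer lower bound is that of Chen, Peng and Wu [6]. From them we take the observation that a causal prefix answers later queries without remembering them. In real arithmetic, Kozachinskiy [7] treats one layer, and Dooley et al. [8] derive multilayer inexpressibility results from VC bounds. Saha et al. [9] use differentiation to bound the cost of evaluating a Transformer.

| Work | Arithmetic | Task | Depths covered | Lower bound |
|---|---|---|---|---|
| Chen–Peng–Wu [6] | finite precision | discrete composition | $L\le\tilde O(\log\log n_{\rm ctx})$ | width $\times$ precision $>n_{\rm ctx}^{2^{-4L}}$ |
| This paper, $A=2$, $N=O(S)$ | real | two rounds, arbitrary accuracy | all $L$ | $LD^2=\Omega(\sqrt{n_{\rm ctx}})$, matched |

*Table 2. Here $n_{\rm ctx}$ is the context length. Neither result implies the other, and [6] allows arbitrary tokenwise maps.*

Our hard instances are matrix–vector products with a preprocessed matrix. Clifford, Grønlund and Larsen [10] prove cell-probe lower bounds for that problem over large finite fields. Bounding real-valued communication through derivatives goes back at least to Abelson [11]. The sign-pattern count follows [12, 13], and the rational substitute for the exponential is from [14]. The constructions use standard quadratic addressing and the two-head linearization of softmax in [15].

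What we add is a count of the derivative information that attention can draw from a prefix. To our knowledge, no earlier work gives a matching trade-off among tokens, depth and width that extends to polynomial depth.

## 3 Causal realization in one pass

Fix $\gamma\in(0,1)$ and $\eta>0$. Rewards satisfy $|r|\le1$, and
$$(\mathcal F^\pi Q)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\langle\pi(\cdot\mid s'),Q(s',\cdot)\rangle .$$
The entries of $z_0$ and $Q_0$ are bounded in absolute value by a fixed cap $\Lambda\ge1$.

**Prompt.** After an initial zero token come:

1. $SA$ memory tokens $(s,a;\,z_0(s,a),Q_0(s,a))$, in lexicographic order;
2. one transition token $(s,a,s';\,P(s'\mid s,a),r(s,a))$ for each triple of positive probability, in lexicographic order;
3. $N$ numbered work tokens, which carry no data and include the output queries.

A token's *label* consists of its role and indices. Its embedding is a label-dependent affine function of its numerical fields. Each output is an affine function of the final state of a designated work token. Embedding and readout coefficients count as weights.

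**Decoder.** Each of $L$ blocks applies causal softmax attention with one or more heads, followed by a tokenwise ReLU network with one hidden layer. Both have residual connections. LayerNorm with a positive stabilizer is allowed unless we exclude it. If head $h$ has key dimension $d_h\ge1$ and value dimension $d_h'\ge1$, put
$$R=\sum_{\text{all heads in all blocks}}(d_h+1)(d_h'+1).$$
*Width $D$* means that the residual dimension, and each block's total key and total value dimensions, are at most $D$. Thus $R\le4LD^2$.

An *architecture* fixes all dimensions, $N$, and the readout positions. It *realizes $K$ rounds* if, for every $\varepsilon>0$, some choice of weights outputs $(z_K,Q_K)$ within $\varepsilon$ in sup norm on all inputs. This is the order of quantifiers used for the routing residuals in [1]. Our interface differs from theirs in returning logits entry by entry and in attaching probabilities to transitions. Section 5 also treats sampled packets.

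**Construction.** For one round, each transition token looks up its successor's value, and the queries average the resulting targets. This is the critic pattern of [1]. In later rounds the transition tokens cannot see the values. A work token instead places $d$ values in its attention query and uses the reply to multiply them by a $d\times d$ block of $P$.

**Theorem 1 (Realizations).** The following normalization-free architectures exist. Each has at most two heads per block and does not depend on $\eta$ or $\Lambda$.

(a) One round is realized with $L=3$, $N=SA$ and absolute constant width.

(b) For integers $K,\ell\ge1$ and $1\le d\le S$, $K$ rounds are realized with
$$L=K(2\ell+3),\qquad D=O(d+K),\qquad N\le K\left(3SA+\frac{2S^2A}{\ell d^2}\right).$$
This construction also works when the transitions precede the memory tokens.

The proof is in Appendix A.

## 4 The second round and the returned policy

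**Theorem 2 (Cost of a second round).** Let $S\ge12$ and $K\ge2$. Every architecture that realizes $K$ rounds satisfies
$$(N+SA)\,R\ \ge\ S^2A/8. \tag{2}$$
The same bound holds for $K=1$ when the transitions precede the memory tokens.

Fix $K\ge2$, and let $L$ and $D$ exceed a constant depending on $K$. Take $\ell=\Theta_K(L)$ and $d=\min\{S,\Theta_K(D)\}$ in Theorem 1(b), and use $R\le4LD^2$ in (2). The minimum over architectures of depth $L$ and width $D$ is then
$$\min\,(N+SA)=\Theta_K\!\left(SA+\frac{S^2A}{LD^2}\right). \tag{3}$$

A decoder might skip the critic and still return a good policy. The next theorem shows that this saves at most a constant factor.

Call a two-action MDP *one-decision* if it has a root, middle states and absorbing states with the following properties. The root moves to a middle state by a law independent of the action. Middle states move to absorbing states. Only absorbing states give reward, and they give the same reward for both actions.

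For this task the memory tokens hold zeros. The decoder outputs either the probabilities or the logits of a policy $\widehat\pi$. As in [1], its *loss* is $\|Q^\star-Q^{\widehat\pi}\|_\infty$.

**Theorem 3 (Cost of the returned policy).** Let $A=2$ and $S\ge12$. Suppose an architecture admits, for every $\varepsilon>0$, weights whose loss is at most $\varepsilon$ on all one-decision MDPs. Then
$$(N+2S)\,R\ \ge\ (S-10)^2/9 .$$
Conversely, arbitrarily small loss on this class is attained by one call to the architecture of Theorem 1(b) with $K=3$. It is also attained by three calls to the constant-size architecture of Theorem 1(a).

Both theorems are proved in Appendices B and D.

### 4.1 Why the width enters squared

Let a prefix describe a matrix $M$, and let the remaining tokens carry a vector $x$. At a given $x$, each later token sends one query to each head. To first order, the prefix's reply is described by its value and its Jacobian at that query, which together have $(d_h+1)(d_h'+1)$ entries.

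These entries determine the derivative of the entire output with respect to $x$, at any depth. If the output is $Mx$, the derivative is $M$. There must therefore be about as many entries as $M$ has.

A uniform approximation can have the wrong derivative if it oscillates rapidly. The proof excludes this by showing that a fixed architecture has a bounded number of oscillations, however large its weights.

### 4.2 From values to decisions

Away from ties, a good policy can be nearly constant, and then its derivative says little about $M$. We therefore give each middle state an alternative action with an adjustable reward. The Poincaré–Miranda theorem supplies rewards at which the decoder is undecided at all middle states simultaneously. Small loss forces these rewards to track $Mx$, and implicit differentiation recovers $M$.

## 5 Explicit residual floors

Say that a decoder is *$\Delta$-bounded*, for $\Delta\ge2$, if:

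- it has no LayerNorm;
- its context length, depth, head counts and layer dimensions are at most $\Delta$;
- its weights have absolute value at most $2^\Delta$.

Write $\widetilde R=RL^2\log_2\Delta$.

In the *packet format*, the transition list is replaced by $m$ sample tokens $(s,a,s';r(s,a))$ per pair, sorted by $(s,a)$. The target is then (1) for the empirical kernel, so no statistical error is counted.

**Theorem 4 (Residual floors).** There is a constant $C=C(\gamma)$ such that, for $S\ge12$ and $K\ge2$, every $\Delta$-bounded decoder satisfies the following.

(a) If $C(N+SA)\widetilde R\le S^2A$, its worst-case error in $Q_K$ is at least $\Delta^{-CL^2}$.

(b) In the packet format with $m\le S/4$, the same conclusion holds if $C(N+Am^2)\widetilde R\le SAm$.

(c) Let $A=2$ and $\omega=(1+N/S)\widetilde R$. If $C\omega\le S$, its worst-case loss on one-decision MDPs is at least $\Delta^{-C\omega L^2}$.

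For constant $L$ and $\Delta=\mathrm{poly}(S,A)$, the floors in (a) and (b) are inverse polynomial. For $N=O(S)$, polylogarithmic $R$ and polynomial $\Delta$, the floor in (c) is $\exp(-\mathrm{polylog}\,S)$. The proof is in Appendices C and D.

## 6 Scope and Boundaries

**First**, the lower bounds are worst-case statements at high accuracy. They do not rule out small decoders at constant error, or at the statistical error of a packet.

**Second**, the architecture is fixed before the tolerance in Theorems 2 and 3. Theorem 4 lets hidden layers grow with the accuracy, at the price of its logarithmic and depth factors. Rounding inside the network is not modeled.

**Third**, the prompt format matters. In the hard instances, some rewards appear after the transitions that lead to them. Padding at the end of the list, such as zero-probability transitions, would count as work tokens.

**Fourth**, the constants in (3) depend on $K$. We do not determine that dependence, and we do not claim that Theorem 4 is tight.

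## 7 Discussion

**What the outer loop provides.** Rebuilding the prompt places the new values in front of the transitions, so that every transition token can do one multiplication. Keeping the transitions in a key–value cache loses this ability. By Theorem 2, a constant-size architecture that is to be arbitrarily accurate then needs $\Omega(S^2A)$ further tokens for one backup. This is the order of cost of reading a dense model again.

**How far the width can fall.** The width $\Theta(S+A)$ of [1] lies above both thresholds found here. In our interface, with constant depth and $O(SA)$ work tokens, it can be reduced to a constant for one round. For two rounds it can be reduced to $\Theta(\sqrt S)$ and no further.

## 8 Conclusion

At arbitrary accuracy, the first round of PMD in a causal pass has constant depth and width. The second obeys the trade-off (3). For two actions, the same price applies to any decoder that returns arbitrarily good policies on one-decision MDPs.

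## Appendix A. Routing and block multiplication

All maps in this appendix are bias-free. Every token except the first has a flag coordinate $\nu=1$, which supplies constants. The first token therefore remains zero, with key and value zero.

Suppose each nonzero token $i$ holds an integer query tag $a_i$, an integer key tag $b_i$, and their squares. A *match* of $i$ is a nonzero token $j\le i$ with $b_j=a_i$.

**Lemma 1.** For bounded fields and bounded context length, each of the following can be added to a register with arbitrarily small uniform error.

(i) The average of values $\mathbf v_j$ over the matches, with weights proportional to $e^{w_j}$, or zero if there is no match. This uses one head of key dimension $3$.

(ii) The sum $\sum_{\text{matches }j}\langle\mathbf u_i,\mathbf k_j\rangle\mathbf v_j$, for fields in $\mathbb R^d$. This uses two heads of key dimension $d+3$ and value dimension $d$.

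*Proof.* The square $(a_i-b_j)^2$ is the inner product of $(a_i^2,a_i,\nu_i)$ with $(\nu_j,-2b_j,b_j^2)$. For (i), use the score $\lambda-2\lambda(a_i-b_j)^2+w_j$ and let $\lambda\to\infty$. The zero token has score $0$, so it dominates exactly when there is no match.

For (ii), use the score $\ln\sigma-\kappa(a_i-b_j)^2+\tau\langle\mathbf u_i,\mathbf k_j\rangle$ with $0\le\tau\le1$. The zero token contributes $1$ to the normalizer. The head output divided by $\sigma$ is therefore
$$\sum_{\text{matches }j}e^{\tau\langle\mathbf u_i,\mathbf k_j\rangle}\mathbf v_j+O(\sigma+e^{-\kappa}).$$
Subtract the same expression for a second head with $\tau=0$, and divide by $\tau$. The error is $O(\tau+(\sigma+e^{-\kappa})/\tau)$, which can be made arbitrarily small. ∎

Below, tags are stored in the embeddings and never modified. Tokens that are idle in a step receive tags that match nothing. Each ideal step is continuous in the numerical fields, which range over bounded sets. Uniform approximations therefore compose, and it suffices to describe the ideal steps.

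**Proof of Theorem 1(a).** In block 1, memory token $(s,A)$ applies (i) to the memories of state $s$, with $w=z_0+\eta Q_0$ and value $Q_0$. It obtains $V(s)=\langle\pi_1(\cdot\mid s),Q_0(s,\cdot)\rangle$. A second head copies $z_0+\eta Q_0$ to the work tokens, using (i) with a single match.

In block 2, each transition token copies $V(s')$. In block 3, work token $(s,a)$ uses (ii) with $d=1$ to sum $P(s'\mid s,a)\,(r(s,a)+\gamma V(s'))$ over its transitions. ∎

**Proof of Theorem 1(b).** Divide the pairs $(s,a)$ into $\lceil SA/d\rceil$ row blocks $I$ of size at most $d$. Put $g=\lceil S/(d\ell)\rceil$, and divide the states into $g\ell$ column blocks $J$ of size at most $d$, some possibly empty. Let $\iota(s,a),\jmath(s)\in\{1,\dots,d\}$ be the positions within these blocks.

Embeddings include the relevant basis vectors $e_\iota$ and $e_\jmath$. A transition token with probability $p$ also holds $p\,e_{\iota(s,a)}$.

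For each round, append multiplier tokens $(I,b)$ for $0\le b<g$, followed by a new table of $SA$ tokens. Suppose the previous table holds $(z_t,Q_t)$. For $t=0$ this table is the memory. The round has three steps.

1. As in (a), one block computes $V(s)=\langle\pi_{t+1}(\cdot\mid s),Q_t(s,\cdot)\rangle$ in the previous table and copies $z_{t+1}$ to the new one.
2. For $c=1,\dots,\ell$, multiplier $(I,b)$ treats the column block $J=b\ell+c$. One use of (ii) gathers $V_J=\sum_{s\in J}V(s)e_{\jmath(s)}$. A second matches the transitions in $I\times J$, with $\mathbf u=V_J$, $\mathbf k=e_{\jmath(s')}$ and $\mathbf v=p\,e_{\iota(s,a)}$. This adds $P_{I,J}V_J$ to an accumulator. The ReLU map then clears $V_J$, using $x-\mathrm{ReLU}(x)+\mathrm{ReLU}(-x)=0$.
3. New table token $(s,a)$ uses (ii) to add $\gamma$ times coordinate $\iota(s,a)$ of each accumulator in its row block. One more use adds $\sum_{s'}P(s'\mid s,a)r(s,a)=r(s,a)$. The result is $Q_{t+1}(s,a)$.

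The query tags in step 2 are fixed tags shifted by $c$. They and their squares are linear in $O(1)$ stored coordinates. Each round thus needs $O(1)$ tag coordinates, and all rounds share $O(d)$ register coordinates.

A round uses $2\ell+3$ blocks and
$$SA+\lceil SA/d\rceil\, g\le3SA+2S^2A/(\ell d^2)$$
tokens. No transition token reads a memory token, so their order is immaterial. ∎

## Appendix B. Complete dimension argument

Split a prompt into a nonempty *prefix* and $N_+$ later *live* tokens. The live embeddings are affine in an input $w$ and do not depend on a matrix $M\in[0,1]^{k\times n}$. The prefix does not depend on $w$. By causality, neither do its keys and values, which we call the *cache*. We allow the cache to depend on $M$ arbitrarily. Outputs are affine in the final live states.

Let $0<\varepsilon<1$. We consider two tasks.

- A map $f$ *evaluates $M$ to $\varepsilon$* if $\|f(x)-Mx\|_\infty\le\varepsilon$ for all $w=x\in[0,1]^n$.
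- A map $u$ *separates $M$ to $\varepsilon$* if, for all $w=(x,y)\in[0,1]^n\times[-1,n+1]^k$ and all $i$,
$$y_i\ge(Mx)_i+\varepsilon\ \Rightarrow\ u_i>1,\qquad y_i\le(Mx)_i-\varepsilon\ \Rightarrow\ u_i<-1 .$$

Put $J=Df$ in the first case and $J=-(D_yu)^{-1}D_xu$ in the second.

"Definable" means first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal by Wilkie's theorem [16]. We use the following consequences [17, Chapters 3, 4, 6 and 7].

- **(O1)** A definable family of nonempty sets has a definable selection.
- **(O2)** A definable map on a box is $C^1$ off a closed definable set of lower dimension. A definable set is Lebesgue null exactly when it has less than full dimension.
- **(O3)** Definable maps do not increase dimension, and definable injections preserve it. Every nonempty definable $E$ has $\dim(\overline E\setminus E)<\dim E$.
- **(O4)** The sets in a definable family have a uniformly bounded number of connected components.

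For a fixed architecture and cache length, the output is continuous in $w$. It is also jointly definable in $w$, the weights $\theta$ and the cache.

**Lemma 2 (Derivative record).** There is a definable map $\Phi$, independent of the cache, with the following property. Wherever the output is differentiable in $w$, its derivative equals $\Phi(\theta,w,\xi)$ for some $\xi\in\mathbb R^{N_+R}$.

*Proof.* The prefix enters head $h$ only through
$$G_h(\mathbf q)=\sum_{j\in\text{prefix}}e^{\langle\mathbf q,\mathbf k_j\rangle}(1,\mathbf v_j)\in\mathbb R^{d_h'+1},$$
its contribution to the normalizer and the numerator. For each live token and head, record $G_h$ and $DG_h$ at the realized query. This is a list $\xi$ of $N_+R$ numbers.

Now propagate all live states, and their right derivatives in a coordinate of $w$, through the blocks. Each occurrence of $G_h$ is handled by the chain rule and the record. Every other operation is independent of the cache, and is smooth or is a ReLU. If the argument of a ReLU has value $a$ and right derivative $\dot a$, its output has right derivative $\dot a$, $\max(\dot a,0)$ or $0$, according as $a>0$, $a=0$ or $a<0$.

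This finite computation defines $\Phi$. We set $\Phi=0$ on records that make a denominator vanish. ∎

**Lemma 3 (A point with the right derivative).** Let a continuous definable map evaluate or separate $M$ to $\varepsilon$. Suppose it is $C^1$ on a definable open set $U$ of full measure in its domain. Consider the system
$$f_i(x)-(Mx)_i=v\qquad\text{in the unknown }x_j, \tag{4}$$
or, respectively,
$$u(x,y)=c,\quad y_i-(Mx)_i=v\qquad\text{in the unknowns }(x_j,y). \tag{5}$$
Suppose it has at most $Z$ solutions in $U$ with nonsingular Jacobian, for all $i,j,c,v$ and all values of the other coordinates of $x$. Then at some $w\in U$ the matrix $J$ is defined and
$$\sum_{i,j}|J_{ij}-M_{ij}|\le2knZ\varepsilon .$$

*Proof.* Let $\psi$ be $C^1$ on an open subset of a line, with $|\psi|\le\varepsilon$. Suppose $\psi$ takes each value at no more than $Z$ noncritical points. Changing variables on each component of $\{\psi'\ne0\}$ gives
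$$\int|\psi'|\le2Z\varepsilon. \tag{6}$$
For evaluation, apply (6) to $f_i-(Mx)_i$ on each line in direction $j$. Integrate over the other coordinates and sum over $i,j$. The mean of $\sum_{i,j}|J_{ij}-M_{ij}|$ over the unit cube is at most $2knZ\varepsilon$, which proves the claim.

For separation, fix $(x,c)\in[0,1]^{n+k}$. The function $u_i-c_i$ is negative on the face $y_i=-1$ and positive on the face $y_i=n+1$. The Poincaré–Miranda theorem states that a continuous map on a box with these sign conditions has a zero. By (O1), there is a definable $Y$ with
$$u(x,Y(x,c))=c .$$
Since $|c_i|\le1$, separation gives $|Y_i-(Mx)_i|<\varepsilon$.

The map $(x,c)\mapsto(x,Y(x,c))$ is injective. By (O2) and (O3), there is an open set of full measure on which $Y$ is $C^1$ and $(x,Y)\in U$. Differentiating there gives
$$D_yu\,D_cY=I,\qquad D_xu+D_yu\,D_xY=0 .$$
Hence $D_yu$ is invertible and $D_xY=J$.

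Apply (6) to $\psi=Y_i-(Mx)_i$ along $x_j$. A point with $\psi=v$ gives a solution of (5). In the Jacobian of (5), the Schur complement of $D_yu$ is $J_{ij}-M_{ij}=\psi'$. Noncritical points therefore give distinct nonsingular solutions, and there are at most $Z$ of them. Averaging over $(x,c)$ finishes the proof. ∎

**Proposition 1.** Fix an architecture, a cache length and one of the two tasks. Suppose that for every $\varepsilon\in(0,1)$ there are weights such that, for every $M\in(0,1)^{k\times n}$, some cache makes the output perform the task to $\varepsilon$. Then
$$N_+R\ge kn-k-n .$$

*Proof.* The stated property of the weights is first-order. By (O1), we may choose the weights $\theta(\varepsilon)$ definably.

The solution sets of (4) or (5) form a definable family, with the weights, cache and $M$ among the parameters. Nonsingular solutions in $U$ are isolated. By (O2) and (O4), Lemma 3 therefore applies with one $Z$ for all $\varepsilon$ and $M$.

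Let $E$ be the set of pairs $(\varepsilon,J)$ in which $J$ is formed from $\Phi(\theta(\varepsilon),w,\xi)$, for some $w$ and $\xi$ at which it is defined. By (O3),
$$\dim E\le1+n+k+N_+R .$$
By Lemmas 2 and 3, for every $M$ and $\varepsilon$ there is $(\varepsilon,J)\in E$ with $J$ within $2knZ\varepsilon$ of $M$. Thus $\overline E\setminus E$ contains $\{0\}\times(0,1)^{k\times n}$. Now (O3) gives $kn\le n+k+N_+R$. ∎

## Appendix C. Quantitative counting

**Proposition 2.** There is an absolute constant $C_0\ge1$ with the following property. Fix a $\Delta$-bounded decoder and one of the two tasks, with $k,n\le\Delta$ and $\dim w\le N_+$. Suppose that for every $M\in\{0,1\}^{k\times n}$, some cache with entries bounded by $2^\Delta$ makes the output evaluate $M$ to $\Delta^{-C_0L^2}$, or, respectively, separate $M$ to $\Delta^{-C_0kL^2}$. Then
$$kn\le C_0N_+RL^2\log_2\Delta .$$
The cache length may vary with $M$, within the context bound.

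We first isolate the counting step. A *program of size $\Gamma\ge2$* has at most $\Gamma$ real registers, initially affine in its input. At each stage it reads their signs. It then replaces them by rational functions of the registers, with numerator and denominator degrees at most $\Gamma$, chosen according to the signs read so far. Its *history* is the list of all these signs and the final ones. Inputs that cause division by zero are discarded.

**Lemma 4.** A program of size $\Gamma$ with $T\ge1$ stages and $\rho\ge1$ real inputs has at most $\Gamma^{O(\rho T^2)}$ histories. On the inputs with a given history, each register is a fixed ratio of polynomials of degree $\Gamma^{O(T)}$, with nonzero denominator.

*Proof.* Clearing denominators multiplies the degree by at most $\Gamma^2$ per stage. The sign of a ratio is the sign of the product of its numerator and denominator.

By Warren's bound in the form of [12], $s$ polynomials of degree at most $\delta$ in $\rho$ variables have at most $(8e\delta s)^\rho$ sign vectors in $\{-,0,+\}^s$. Each partial history therefore has at most $\Gamma^{O(\rho T)}$ continuations by one stage. Multiply over the stages. ∎

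**Proof of Proposition 2.** All implicit constants are absolute. We may assume that $\Delta$ exceeds an absolute constant. Otherwise $kn\le\Delta^2$ is bounded, and the claim follows by enlarging $C_0$.

*Step 1: a rational substitute.* For $t\ge0$, put $E_g(t)=\big(\sum_{a=0}^gt^a/a!\big)^{-1}$. Then
$$0\le E_g(t)-e^{-t}\le2e^{-g/6}.$$
Indeed, for $t\le g/6$, Taylor's remainder bounds the difference by $t^{g+1}/(g+1)!\le2^{-g}$. For larger $t$, monotonicity gives $E_g(t)\le e^{-g/6}+2^{-g}$.

Keep the cache fixed. At each live token and head, let $\mu$ be the largest score. Replace the attention weights by weights proportional to $E_g(\mu-\text{score})$. The normalizer is at least $1$, so the weights change by $O(\Delta e^{-g/6})$ in $\ell_1$. The resulting network is continuous and semialgebraic.

In both networks, attention takes convex combinations, so all states are bounded by $2^{O(\Delta^2)}$. On that range, each original block is $2^{O(\Delta^2)}$-Lipschitz. The outputs therefore differ by at most $2^{O(\Delta^3)}e^{-g/6}$. This is at most $2^{-\Delta^4}$ for a suitable $g=\Delta^{O(1)}$.

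The substitute thus evaluates $M$ with additional error at most $2^{-\Delta^4}$. For separation, twice its output separates $M$ to the original tolerance. We work with these maps from now on.

*Step 2: few oscillations.* With the cache treated as constants, the substitute is a program of size $\Delta^{O(1)}$ with $O(L)$ stages. We include among its registers all ReLU arguments, and all pairwise score differences for each query.

Let $U$ be the set of interior inputs near which the history is constant. It is open, semialgebraic and of full measure, and the output is locally rational on it.

Restrict the program to the unknowns of (4) or (5). By Lemma 4, there are $\Delta^{O(L^2)}$ or $\Delta^{O(kL^2)}$ histories, respectively. For each history, clearing denominators gives a square polynomial system of degree $\Delta^{O(L)}$. Bézout's inequality bounds its number of nonsingular solutions by the product of the degrees. Hence Lemma 3 applies with
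$$Z=\Delta^{O(L^2)}\quad\text{for evaluation},\qquad Z=\Delta^{O(kL^2)}\quad\text{for separation}.$$
For evaluation, $knZ\le2^{O(\Delta^3)}$, so the additional error from Step 1 is negligible. If $C_0$ is large enough, every $M$ therefore has a point $w\in U$ with $\max_{i,j}|J_{ij}-M_{ij}|<1/2$.

*Step 3: few derivatives.* At that point, make the following record for each live token and head. Record a prefix key $\mathbf k^*$ of largest score. Record also the value and derivative, at the realized $(\mathbf q,\mu)$, of
$$\widetilde G(\mathbf q,\mu)=\sum_{j\in\text{prefix}}E_g(\mu-\langle\mathbf q,\mathbf k_j\rangle)(1,\mathbf v_j).$$
This takes $d_h+(d_h+2)(d_h'+1)\le2(d_h+1)(d_h'+1)$ numbers.

Since $w\in U$, all score comparisons and ReLU signs are constant near $w$, including ties and zeros. In particular, $\mu$ is locally the maximum of $\langle\mathbf q,\mathbf k^*\rangle$ and the live scores, and its derivative is that of any maximizer.

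Forward differentiation now computes the output derivative from $w$ and the record. Cramer's rule gives $J$ in the separation case. End by computing the numbers $J_{ij}-1/2$.

This is a single program, independent of $M$ and the cache. It has size $\Delta^{O(1)}$, $O(L)$ stages and at most $3N_+R$ inputs. Its final signs determine $M$. Lemma 4 gives
$$2^{kn}\le\Delta^{O(N_+RL^2)}. \qquad ∎$$

## Appendix D. The hard MDPs

**Proof of Theorem 2.** Put $n=\lceil S/2\rceil-1$ and $k=A\lfloor S/2\rfloor$. In order, the states are $\lfloor S/2\rfloor$ source states, an absorbing state $\bot$, and absorbing states $\alpha_1,\dots,\alpha_n$.

Index the source pairs by $i\le k$. Pair $i$ moves to $\alpha_j$ with probability $M_{ij}/n$, and otherwise to $\bot$. Every action at $\alpha_j$ has reward $x_j$, and all other rewards are zero. Take $z_0=Q_0=0$. Whatever the policies,
$$Q_t(\alpha_j,a)=\frac{1-\gamma^t}{1-\gamma}\,x_j,\qquad Q_K(i)=\frac{\gamma_K}{n}(Mx)_i,\qquad \gamma_K=\frac{\gamma(1-\gamma^{K-1})}{1-\gamma}\ge\gamma. \tag{7}$$

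The live tokens are the $nA$ transitions out of the $\alpha_j$ and the work tokens, so $N_+\le N+SA$. For $M\in(0,1)^{k\times n}$ the prefix length is constant. After rescaling the readout, error $\varepsilon$ in $Q_K$ evaluates $M$ to $n\varepsilon/\gamma$. Proposition 1 gives
$$(N+SA)R\ge kn-k-n\ge\frac{AS(S-2)}4-AS\ge\frac{S^2A}8 .$$

For the second statement, use the same transitions with zero rewards. Put $Q_0(\alpha_j,\cdot)=x_j$, and set the remaining table entries to zero. Then $Q_1(i)=\gamma(Mx)_i/n$. The live tokens are the memory and work tokens, and the same calculation applies. ∎

**Proof of Theorem 3.** Let $2k+n+2\le S$. In order, the states are:

- a root $o$ and middle states $s_1,\dots,s_k$;
- one or more absorbing states of reward zero, including $\bot$;
- absorbing states $\alpha_1,\dots,\alpha_n$ with rewards $x_j/2$;
- absorbing states $\beta_1,\dots,\beta_k$ with rewards $y_i/(2n)$.

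All rewards lie in $[-1,1]$. The root moves uniformly to a middle state. At $s_i$, action 1 leads to $\beta_i$. Action 2 leads to $\alpha_j$ with probability $M_{ij}/n$, and otherwise to $\bot$. Thus
$$Q^\star(s_i,1)-Q^\star(s_i,2)=\frac{\gamma\,(y_i-(Mx)_i)}{2n(1-\gamma)} .$$

The loss at the root is $(\gamma/k)\sum_i\big(V^\star(s_i)-V^{\widehat\pi}(s_i)\big)$, a sum of nonnegative terms. Suppose that
$$\text{the worst-case loss is below }\gamma^2\varepsilon/(6kn). \tag{8}$$
Whenever $|y_i-(Mx)_i|\ge\varepsilon$, the wrong action at $s_i$ then has probability below $1/3$.

If the decoder outputs probabilities, set $u_i=6\widehat\pi(1\mid s_i)-3$. If it outputs logits, let $u_i$ be twice the logit of action 1 minus twice that of action 2. In both cases $u$ is an affine readout that separates $M$ to $\varepsilon$.

The live tokens are the transitions out of the $\alpha_j$ and $\beta_i$ and the work tokens, so $N_+\le N+2S$. Take $k=n=\lfloor(S-2)/3\rfloor\ge(S-4)/3$. Proposition 1 gives
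$$(N+2S)R\ge k(k-2)\ge(S-10)^2/9 .$$

For the converse, run (1) from zero on any one-decision MDP. At middle states, $Q_0=Q_1=0$ and $Q_2=(1-\gamma)Q^\star$, so $z_3=\eta(1-\gamma)Q^\star$. An action gap $\delta$ therefore costs at most
$$\delta\, e^{-\eta(1-\gamma)\delta}\le\frac1{\eta(1-\gamma)} .$$
Actions at other states are equivalent. Choose $\eta$ large, and then make the tolerance in Theorem 1 small. For three separate calls, also choose $\Lambda$ large enough to contain the intermediate tables. ∎

**Proof of Theorem 4.** We use the instances above with $M\in\{0,1\}^{k\times n}$. Their caches and rescaled readouts are bounded by $2^{\Delta^{O(1)}}$, where the exponent may depend on $\gamma$. Each input coordinate appears in its own live token, so $\dim w\le N_+$. Also $k,n\le SA\le\Delta$. Proposition 2 therefore applies with a constant $C_0=C_0(\gamma)$.

(a) Suppose the error is below $\Delta^{-CL^2}$. For $C$ large, (7) shows that the rescaled output evaluates every $M$ to $\Delta^{-C_0L^2}$. Hence
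$$S^2A/8\le kn\le C_0(N+SA)\widetilde R .$$
This contradicts the hypothesis when $C>8C_0$.

(b) Use $n=m$ states $\alpha_j$ and $S-m-1\ge S/2$ source states, so that $kn\ge SAm/2$. The $j$th sample of source pair $i$ is $\alpha_j$ if $M_{ij}=1$, and $\bot$ otherwise. The empirical kernel then satisfies (7), and $N_+=N+Am^2$. The argument of (a) applies.

(c) Use the instance of Theorem 3 with
$$n=\lfloor S/3\rfloor\ge S/4,\qquad k=\lfloor8C_0\omega\rfloor+1\le9C_0\omega .$$
For $C\ge36C_0$ we have $k\le S/4$, so $2k+n+2\le S$. Moreover,
$$kn>2C_0S\omega\ge C_0N_+\widetilde R .$$
By Proposition 2, some $M$ is not separated to $\varepsilon=\Delta^{-C_0kL^2}$. Thus (8) fails. The worst-case loss is at least $\gamma^2\Delta^{-C_0kL^2}/(6kn)$, which is at least $\Delta^{-C\omega L^2}$ for $C$ large. ∎
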